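\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof That Pinwheel Scheduling\\ Has Finite Pareto Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pinwheel Scheduling, one task is executed per day, forever, and task $i$
must be executed at least once in any $a_i$ consecutive days. G\k{a}sieniec,
Smith and Wild proved that, for each $k$, finitely many periodic schedules
solve all schedulable instances with $k$ tasks, and that an inclusion-minimal
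such set is unique when schedules are identified by their maximal waiting
times. We give a short, self-contained proof of this theorem. Every long word
over $k$ letters contains a factor $uvu$ in which $v$ uses only letters
of~$u$, and replacing this factor by $u$ increases no maximal waiting time.
So the shortest period that solves an instance is bounded in terms of $k$
alone. The proof is effective and also yields fixed-parameter tractability
in~$k$. We do not reprove the computer verifications in their paper.
\end{abstract}

\section{Introduction}

A Pinwheel Scheduling \emph{instance} is a tuple $A=(a_1,\dots,a_k)$ of
positive integers $a_1\le\dots\le a_k$, called the \emph{frequencies} of
tasks $1,\dots,k$. A \emph{schedule} is an infinite word $s_1s_2\dots$ over
$[k]=\{1,\dots,k\}$, where $s_t$ is the task executed on day~$t$. It is
\emph{valid} for $A$ if, for each $i$, any $a_i$ consecutive letters
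include~$i$. An instance that has a valid schedule is \emph{schedulable}.

There are infinitely many instances with $k$ tasks, and their frequencies can
be arbitrarily large. Nevertheless, G\k{a}sieniec, Smith and
Wild~\cite[Theorem~3.1]{GSW} showed that a finite list of periodic schedules
solves every schedulable one. They also showed that the shortest such list,
the \emph{Pareto surface}, is essentially unique. This is the main
theoretical result of their paper, and it is the result we prove here
(Theorem~\ref{thm:main}).

The original proof works with instances. It encodes schedules as walks in a
state graph with extra edges for idle days, and it classifies instances as
infeasible, tightly schedulable or loosely schedulable. It then explores an
infinite trie of partial instances. To show that each node has only finitely
many relevant children, it inserts the remaining tasks into the idle days of
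a partial schedule in round-robin order.

Our proof works with a single word and needs none of these constructions.
Take a shortest word whose infinite repetition is valid. It has no factor
$uvu$ with $u$ nonempty and all letters of $v$ occurring in $u$, because we
could replace that factor by~$u$. By the pigeonhole principle, only finitely
many words over $[k]$ avoid such factors. The sizes of the frequencies play
no part in either step, so the finite list can be written down in advance:
it consists of all sufficiently short words.

The paper~\cite{GSW} also reports two computations. One lists the Pareto
surfaces for $k\le5$. The other verifies, for $k\le12$, that every instance of
\emph{density} $\sum_i 1/a_i\le 5/6$ is schedulable. We neither use nor
reprove these. In particular, we do not give a computer-free proof of the
$5/6$ bound.

\paragraph{Outline.}
After reviewing related work, we fix notation in Section~\ref{sec:prelim}.
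Section~\ref{sec:pareto} states and proves the theorem, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:bound}, which the
proof of the theorem does not need, improves the bound on the period length
to a doubly exponential one.

\subsection{Related Work}

Holte et al.~\cite{Holte} introduced the problem and showed that every
schedulable instance has a periodic schedule. Chan and Chin~\cite{CC}
conjectured that density at most $5/6$ suffices for schedulability.
Ding~\cite{Ding} confirmed this for $k\le5$, by an analysis in which Pareto
surfaces are implicit, and G\k{a}sieniec et al.~\cite{GSW} reached $k\le12$.
Kawamura~\cite{Kawamura} proved the full conjecture with computer assistance.
Fujiwara et al.~\cite{FGOW} extended it to real frequencies, using
$14\,287$ explicit schedules and an SMT solver.

A second line of work concerns complexity. Deciding schedulability was
recently shown to be PSPACE-complete~\cite{PSPACE}. It is fixed-parameter
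tractable in $k$~\cite[Corollary~3.2]{GSW}, and Kobayashi and Lin~\cite{KL}
give fixed-parameter algorithms for several variants. The bound proved
in~\cite{GSW} for the frequencies on the Pareto surface is doubly exponential
in~$k$. The bound $2^{k-1}$ conjectured there is reported to fail; see the
unrefereed note~\cite{Dutu}, which gives the exact values $36$ for $k=6$ and
$81$ for $k=7$.

The closest precursor of our argument is~\cite[Proposition~4.3]{GSW}, which
discards immediate repetitions $uu$ in order to speed up a backtracking
search. That rule alone cannot give finiteness, since there are arbitrarily
long square-free words on three letters. The stronger rule that we use is
borrowed from semigroup theory: $uvu=u$ holds in idempotent semigroups when
$v$ uses only letters of~$u$, a fact associated with the finiteness theorem
of Green and Rees~\cite{GR}. Our pigeonhole induction is of the kind used for
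unavoidable patterns in words~\cite{BEM,Zimin}. What we add is the
observation that this rule preserves the validity of schedules and therefore
proves the theorem.

Finiteness can also be deduced from periodicity and Dickson's
lemma~\cite{Dickson}, which says that every subset of $\mathbb N^k$ has
finitely many minimal elements. We have not seen this deduction in print,
but it may well be folklore. It moves the finiteness argument into that
lemma, and by itself it gives no bound on the surface. The proof below uses
no outside result and gives an explicit bound.

\section{Preliminaries}\label{sec:prelim}

A \emph{factor} of a word is a finite block of consecutive letters, and it is
\emph{$i$-free} if it does not contain~$i$. So a schedule is valid for $A$ if
and only if, for each $i$, all its $i$-free factors are shorter than~$a_i$.
For a nonempty finite word $z$ of length $|z|$, we write $z^\infty=zzz\cdots$
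and call this schedule \emph{periodic}. The following fact is due to Holte et
al.~\cite{Holte}.

\begin{lemma}[Periodicity]\label{lem:periodic}
Every schedulable instance has a valid periodic schedule.
\end{lemma}

\begin{proof}
Cut a valid schedule into blocks of length $a_k$. Two blocks are equal, so the
schedule has a factor $uvu$ with $|u|=a_k$. Every factor of $(uv)^\infty$ of
length at most $a_k$ is a factor of $uvu$. Hence $(uv)^\infty$ is valid.
\end{proof}

We compare vectors componentwise. The \emph{recurrence vector} $r(S)$ of a
schedule $S$ has as its $i$th entry the least $a$ such that any $a$
consecutive letters of $S$ include $i$, or $\infty$ if there is none. Thus $S$
is valid for $A$ exactly when $r(S)\le A$. If $i$ occurs in $z$, then
$r_i(z^\infty)$ is the largest distance between consecutive occurrences of
$i$ in $z^\infty$, which is at most~$|z|$.

\section{The Pareto Surface}\label{sec:pareto}

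Call a set of periodic schedules over $[k]$ \emph{complete} if it contains a
valid schedule for every schedulable instance with $k$ tasks. Let
$\mathcal C_k$ be the set of schedulable instances with $k$ tasks that are
minimal under~$\le$. Define
\[
  n_1=2,\qquad n_k=n_{k-1}\,\bigl(k^{\,n_{k-1}}+1\bigr)\quad(k\ge2).
\]

\begin{theorem}[Finite Pareto surfaces; {\cite[Theorem~3.1]{GSW}}]\label{thm:main}
Let $k\ge1$.
\begin{enumerate}
\item[\textup{(a)}] There is a finite complete set, namely the set of all
schedules $z^\infty$ over $[k]$ with $|z|<n_k$.
\item[\textup{(b)}] The set $\mathcal C_k$ is finite. A set is inclusion-minimal
among complete sets if and only if it consists of one periodic schedule with
recurrence vector $C$ for each $C\in\mathcal C_k$.
\end{enumerate}
\end{theorem}

Part~(b) says that the inclusion-minimal complete set is unique once schedules
with the same recurrence vector are identified. This is also the sense in
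which uniqueness is proved in~\cite[Section~3.2]{GSW}. Some identification is
unavoidable: $(123)^\infty$ and $(132)^\infty$ serve the instance $(3,3,3)$
equally well.

Since $n_k$ is explicit, the algorithmic consequence drawn in~\cite{GSW}
follows at once.

\begin{corollary}[Fixed-parameter tractability]\label{cor:fpt}
There is a computable function $f$ such that the schedulability of an instance
with $k$ tasks and encoding length $N$ can be decided in time $O(N+f(k))$.
\end{corollary}

\begin{proof}
Replace each $a_i$ by $\min\{a_i,n_k\}$ and try all words $z$ with $|z|<n_k$.
The replacement does not change which $z^\infty$ are valid, because the finite
entries of $r(z^\infty)$ are less than~$n_k$. After the input has been read,
the work depends only on~$k$.
\end{proof}

We prove the two parts of the theorem in the next two subsections.

\subsection{Deleting Echoes}

An \emph{echo} is a word $uvu$ such that $u$ is nonempty and every letter of
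$v$ occurs in~$u$. The word $v$ may be empty. For example, $121123$ begins
with the echo $12\,1\,12$. Replacing the echo by $12$ leaves $123$, and the
recurrence vector of the periodic schedule improves from $(3,3,6)$ to
$(3,3,3)$.

\begin{lemma}[Echoes can be deleted]\label{lem:delete}
If $z^\infty$ is valid for $A$ and $z$ has an echo as a factor, then $y^\infty$
is valid for $A$ for some nonempty word $y$ shorter than~$z$.
\end{lemma}

\begin{proof}
Rotating $z$ only removes a prefix from $z^\infty$, which preserves validity.
So we may assume $z=uvuw$, where $uvu$ is the echo. Put $y=uw$, and let $F$ be
an $i$-free factor of $y^\infty=uwuwuw\cdots$. We show that $|F|<a_i$.

If $i$ occurs in $u$, then $F$ contains no whole copy of~$u$. Hence $F$ is a
factor of $uwu$, which is a factor of~$z^\infty$.

If $i$ does not occur in $u$, then it does not occur in $v$ either. Hence
$y^\infty$ arises from $z^\infty$ by deleting letters other than~$i$.
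Restoring the deleted letters inside $F$ gives an $i$-free factor
of~$z^\infty$.

In both cases $z^\infty$ has an $i$-free factor at least as long as~$F$, so
$|F|<a_i$.
\end{proof}

\begin{lemma}[Echoes are unavoidable]\label{lem:unavoidable}
Every word of length $n_k$ over an alphabet of $k$ letters has an echo as a
factor.
\end{lemma}

\begin{proof}
For $k=1$ the word consists of two equal letters and is an echo. For $k\ge2$,
cut the word into $k^{n_{k-1}}+1$ blocks of length $n_{k-1}$. If some block
misses a letter of the alphabet, it contains an echo by induction. Otherwise,
every block contains every letter. There are only $k^{n_{k-1}}$ possible
blocks, so some block $u$ appears twice, and the factor $uvu$ spanning the two
appearances is an echo.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Let $A$ be schedulable. By Lemma~\ref{lem:periodic}, there is a shortest word
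$z$ such that $z^\infty$ is valid for~$A$. By Lemma~\ref{lem:delete}, $z$
contains no echo. By Lemma~\ref{lem:unavoidable}, $|z|<n_k$.
\end{proof}

\begin{remark}[Period length]\label{rem:length}
The number $n_k$ grows like a tower of exponentials because
Lemma~\ref{lem:unavoidable} asks for two identical blocks. It is enough to
match the time since the last execution of each task. In
Appendix~\ref{app:bound} we use this to show that $n_k$ can be replaced by
$(k+1)^{2^k-1}$, which is doubly exponential like the bound
of~\cite[Remark~3.4]{GSW}.
\end{remark}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Every schedulable instance $A$ satisfies $C\le A$ for some $C\in\mathcal C_k$:
take a schedulable $C\le A$ with the smallest sum of entries. A schedule valid
for $C$ is valid for~$A$. So a set of periodic schedules is complete if and
only if it contains a valid schedule for each member of~$\mathcal C_k$.

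Now let $S$ be valid for $C\in\mathcal C_k$, so that $r(S)\le C$. Sorting
$r(S)$ gives an instance $R$, which is schedulable by relabeling~$S$. The
first $i$ entries of $r(S)$ are at most $c_i$, so the $i$th smallest entry is
too, and $R\le C$. Minimality gives $R=C$. Thus $r(S)$ and $C$ have the same
sum, and $r(S)=C$.

Therefore a set of periodic schedules is complete if and only if every
$C\in\mathcal C_k$ is the recurrence vector of one of its members. This gives
the description of the inclusion-minimal complete sets. Together with~(a), it
also shows that $\mathcal C_k$ is finite.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The finiteness of Pareto surfaces follows from two facts about words: a long
word contains an echo, and an echo can be deleted from a periodic schedule
without harming any task. The resulting enumeration is far too large to use in
practice, so for actually computing $\mathcal C_k$ the trie search
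of~\cite{GSW} remains the better method.

The argument leaves open whether the largest frequency in $\mathcal C_k$
really grows doubly exponentially. It also says nothing about which instances
are schedulable, and we know of no proof of the $5/6$ bound that can be
checked by hand.

\appendix

\section{A Doubly Exponential Bound}\label{app:bound}

We prove the bound announced in Remark~\ref{rem:length}. The idea of comparing
vectors of elapsed times is taken from~\cite[Section~4.2.1]{GSW}.

\begin{proposition}
Every schedulable instance with $k$ tasks has a valid schedule $z^\infty$ with
$|z|<(k+1)^{2^k-1}$.
\end{proposition}

\begin{proof}
Let $z$ be a shortest word such that $z^\infty$ is valid, and let $n=|z|$.
Place $z$ on days $1,\dots,n$ and extend it periodically to all integer days.
The \emph{age} $x_i(t)$ of task $i$ on day $t$ is $t-t'$, where $t'\le t$ is
the last day on which $i$ is executed. Write $x(t)$ for the vector of ages, so
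that $x(t+n)=x(t)$.

\emph{Step 1: there are no days $s<t<s+n$ with $x(s)\le x(t)$.}
Suppose there are, and let $y$ be the word on days $t+1,\dots,s+n$. Then
$0<|y|<n$. Every task $i$ occurs in $y$, since otherwise
$x_i(s)=x_i(s+n)=x_i(t)+|y|>x_i(t)$. Let $f_i\ge1$ be the first position of $i$
in~$y$, and consider two consecutive occurrences of $i$ in $y^\infty$. If they
lie in the same copy of $y$, their distance also occurs in~$z^\infty$.
Otherwise their distance is
\[
  x_i(s+n)+f_i\;\le\;x_i(t)+f_i,
\]
and the right side is a distance between consecutive occurrences of $i$
in~$z^\infty$. So $y^\infty$ is valid, contrary to the choice of~$z$.

\emph{Step 2: counting.}
For $0\le j\le k$, let $B_j-1$ be the greatest length of a factor of $z$ with
at most $j$ distinct letters. Thus $B_0=1$ and $B_k=n+1$. Fix $j\ge1$ and such
a factor $w$ of length $B_j-1$. The \emph{signature} of a prefix of $w$ lists
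the distinct letters of that prefix with their ages on its last day, in
increasing order of age. Only the empty prefix has the empty signature.

Suppose two nonempty prefixes, ending on days $s<t$, have the same signature.
The listed letters have equal ages on both days. All other letters are absent
from days $s+1,\dots,t$, so their ages grow. Hence $x(s)\le x(t)$ with
$1\le s<t\le n$, contrary to Step~1. So the $B_j$ prefixes of $w$ have distinct
signatures.

A signature has at most $j$ entries. The part of the prefix after the last
occurrence of the $(\ell+1)$st listed letter contains only $\ell$ distinct
letters, so that letter has age less than $B_\ell$. Entry $\ell+1$ is therefore
either absent or one of $kB_\ell$ pairs, and
\[
  B_j\;\le\;\prod_{\ell=0}^{j-1}(1+kB_\ell)
     \;\le\;\prod_{\ell=0}^{j-1}(k+1)B_\ell .
\]
If $B_\ell\le(k+1)^{2^\ell-1}$ for all $\ell<j$, the last product is at most
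$(k+1)^{2^j-1}$. By induction, $n+1=B_k\le(k+1)^{2^k-1}$.
\end{proof}

\end{document}
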